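\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\Ad{\mathcal{A}_d}
\newcommand\dd{\mathrm{d}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcoth}{arcoth}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{Sharp convergence estimates for the classical Schwarz method in time for distributed control with a final target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the classical Schwarz method with non-overlapping time subdomains for semi-discrete parabolic problems with unconstrained distributed control and a final target. The spatial matrix only needs to have a positive semi-definite symmetric part. We show that the method converges for every weight of the final target if the subdomain lengths do not decrease, and we find the largest weight for which it converges for all such matrices and all partitions. For each partition, we characterize the worst convergence factor over such matrices of all sizes, in closed form for up to three subdomains. With three subdomains, the method can diverge for a nonsymmetric matrix of this class while converging for all symmetric ones.
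\end{abstract}

\section{Introduction}\label{sec:1}

The alternating method of Schwarz~\cite{Schwarz1870}, whose history is told in~\cite{Gander2008}, relies on overlap. For a decomposition in space, the overlap can only be removed if the transmission conditions are changed, as in the work of Lions~\cite{Lions1990}. Decompositions in time of optimal control problems behave differently. Gander and Kwok~\cite{Gander2016} found that one can obtain convergence without overlap by passing the state forward and the adjoint state backward. A related Gauss--Seidel iteration had been studied by Heinkenschloss~\cite{Heinkenschloss2005}.

We ask when this method converges. Given a matrix $A\in\R^{n\times n}$, a target $\hat y$ and weights $\nu>0$, $\gamma\geq0$, our model problem is
\[
\begin{aligned}
\min_{y,u}\ &\frac12\int_0^T|y-\hat y|^2\,\dd t+\frac\gamma2|y(T)-\hat y(T)|^2+\frac\nu2\int_0^T|u|^2\,\dd t,\\
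&\text{subject to}\quad \dot y+Ay=u,\quad y(0)=y_0 .
\end{aligned}
\]
Its solution is $u=\nu^{-1}\lambda$, where
\begin{equation}\label{eq:opt}
\begin{aligned}
\dot y+Ay&=\nu^{-1}\lambda, & y(0)&=y_0,\\
\dot\lambda-A^T\lambda&=y-\hat y, & \lambda(T)+\gamma y(T)&=\gamma\hat y(T).
\end{aligned}
\end{equation}
For the two subdomains $(0,\alpha)$ and $(\alpha,T)$, Gander and Lu~\cite[Theorem 1]{GanderLu} proved convergence when $A$ is symmetric positive semi-definite and either $\alpha\le T/2$ or $\gamma=0$. Cocquet and Lu~\cite{CocquetLu} obtained a larger range of $\alpha$ for a null controllability problem, again with two subdomains and a symmetric matrix. Kwok~\cite{Kwok2017} used energy estimates to analyze an optimized two-subdomain method, which he applied to advection--diffusion. For $\gamma=0$ and the discrete Laplacian, Liu and Wang~\cite{LiuWang} gave an energy proof and noted that it extends to many subdomains. Also for $\gamma=0$, Lu and Vanzan~\cite{LuVanzan} used diagonalization to bound the convergence factor independently of the number of equal subdomains.

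We treat here every $\gamma$, every partition into $N\ge2$ subdomains, of lengths $h_1,\dots,h_N$, and every $A$ with $A+A^T\succeq0$. The final target turns out to act like an extension of the last subdomain by the length
\begin{equation}\label{eq:c}
c:=\sqrt\nu\,\arcoth(\gamma/\sqrt\nu)\quad\text{if }\gamma>\sqrt\nu,\qquad c:=\infty\quad\text{otherwise}.
\end{equation}
Theorem~\ref{thm:main} shows that the method converges if
\[
h_1\le\dots\le h_{N-1}<h_N+c\qquad\text{or}\qquad h_1+\dots+h_{N-1}<h_N+c,
\]
and that it diverges for some such $A$ if one $h_j$ exceeds $h_N+c$. The condition $\alpha\le T/2$ is thus the two-subdomain case of a monotonicity condition on the lengths. The condition $\gamma=0$ becomes $\gamma\le\sqrt\nu\coth(T/\sqrt\nu)$, which is necessary and sufficient for convergence for all such matrices and all partitions. For two subdomains and symmetric $A$, these thresholds can be read off from the explicit convergence factor in~\cite{GanderLu}. Our contribution is the general case, together with an exact characterization of the worst convergence factor on each partition.

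In Section~\ref{sec:2}, we bound the convergence factor by those of pairs of adjacent subdomains. In Section~\ref{sec:3}, we show that constant matrices are as bad as time-dependent ones, which is our source of lower bounds. We characterize the worst convergence factor in Section~\ref{sec:4} and derive closed formulas and convergence conditions in Section~\ref{sec:5}. Section~\ref{sec:6} contains an example and some comments. Each theorem is stated at the end of the argument that proves it.

\section{Dirichlet transmission conditions on many subdomains}\label{sec:2}

Let $0=t_0<\dots<t_N=T$, $I_j:=(t_{j-1},t_j)$ and $h_j:=t_j-t_{j-1}$. At iteration $k$, the Schwarz algorithm solves the differential equations in~\eqref{eq:opt} on $I_1,\dots,I_N$ in turn, with
\begin{equation}\label{eq:SD1}
y_j^k(t_{j-1})=y_{j-1}^k(t_{j-1}),\qquad \lambda_j^k(t_j)=\lambda_{j+1}^{k-1}(t_j)
\end{equation}
at the interfaces and the original conditions at $0$ and $T$. For $N=2$, this is the algorithm SD$_1$ of~\cite{GanderLu}.

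We write $\ip xw:=w^*x$. For a fixed $d\ge0$, let $\Ad$ be the set of complex square matrices of any size with $\re\ip{Ax}x\ge d|x|^2$ for all $x$. The errors satisfy
\begin{equation}\label{eq:err}
\dot y=-Ay+\nu^{-1}\lambda,\qquad \dot\lambda=y+A^*\lambda .
\end{equation}
In this section, $A$ may also be a bounded piecewise continuous function of time with values in $\Ad$. Constants denoted by $C$ never depend on $A$ or on its size.

Two solutions of~\eqref{eq:err} satisfy
\begin{equation}\label{eq:green}
\frac{\dd}{\dd t}\ip\lambda{\tilde y}=\ip y{\tilde y}+\nu^{-1}\ip\lambda{\tilde\lambda}.
\end{equation}
Consider a solution on $(t',t'')$, let $\theta\in\{0,\gamma\}$, and put
\[
\delta:=|y(t')|+|\lambda(t'')+\theta y(t'')|,\qquad
E:=\int_{t'}^{t''}\big(|y|^2+\nu^{-1}|\lambda|^2\big)\dd t+\theta|y(t'')|^2 .
\]
By~\eqref{eq:green}, $E\le\delta\sup(|y|+|\lambda|)$. Integrating $y$ forward and $\lambda$ backward and using $A\in\Ad$ gives $\sup(|y|+|\lambda|)\le C(\delta+\sqrt E)$. Therefore
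\begin{equation}\label{eq:stab}
\sup\,(|y|+|\lambda|)\le C\big(|y(t')|+|\lambda(t'')+\theta y(t'')|\big),
\end{equation}
and the subdomain problems are uniquely solvable.

The \emph{sweep} with data $\xi=(\xi_1,\dots,\xi_{N-1})$ is the piecewise solution of~\eqref{eq:err} with $y(0)=0$, $y$ continuous, $\lambda(t_j^-)=\xi_j$ and the final condition $\lambda(T)+\gamma y(T)=0$. The iteration matrix is given by $M_A\xi:=(\lambda(t_j^+))_j$, and the algorithm converges for all initial guesses if and only if the spectral radius $\rho(M_A)$ is less than one. We define
\[
\rho^*:=\sup\{\rho(M_A):A\in\Ad\text{ constant}\},
\]
which is finite by~\eqref{eq:stab}. Real matrices give the same supremum, since identifying $\CC^n$ with $\R^{2n}$ turns $A^*$ into the transpose and preserves $\rho(M_A)$.

For $z\ne0$, a \emph{$z$-solution} is a piecewise solution of~\eqref{eq:err} with
\[
y(0)=0,\qquad y(t_j^-)=y(t_j^+),\qquad \lambda(t_j^-)=z\lambda(t_j^+).
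\]
Then $\mu=1/z$ is an eigenvalue of $M_A$ exactly when a nonzero $z$-solution satisfies the final condition.

\begin{remark}\label{rem:par}
The parallel algorithm uses $y_{j-1}^{k-1}$ in~\eqref{eq:SD1}. Multiplication by $\omega^j$ on $I_j$ identifies its eigenfunctions for an eigenvalue $\omega\neq0$ with those above for $\mu=\omega^2$. Its convergence factor is therefore $\sqrt{\rho(M_A)}$.
\end{remark}

We next compare~\eqref{eq:err} with the scalar case $A=d$. With $\sigma:=\sqrt{d^2+\nu^{-1}}$, set
\[
q(h):=\frac1{\nu(\sigma\coth(\sigma h)+d)},\qquad
p_\theta(h):=\frac{1+\theta(\sigma\coth(\sigma h)-d)}{\sigma\coth(\sigma h)+d+\theta\nu^{-1}},
\]
and $p_\infty(h):=\nu(\sigma\coth(\sigma h)-d)$. We have $q<\nu^{-1/2}$, $p_\gamma<p_\infty$ and
\begin{equation}\label{eq:ric}
q'=\nu^{-1}-2dq-q^2,\quad q(0)=0,\qquad p_\theta'=1-2dp_\theta-\nu^{-1}p_\theta^2,\quad p_\theta(0)=\theta .
\end{equation}
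On $(t',t'')$, with $q=q(t-t')$ and $p=p_\theta(t''-t)$, equations~\eqref{eq:err}, \eqref{eq:green} and~\eqref{eq:ric} give
\[
\frac{\dd}{\dd t}\Big(\frac{|y|^2}q-\re\ip\lambda y\Big)\le-\frac1\nu\Big|\lambda-\frac yq\Big|^2,\qquad
\frac{\dd}{\dd t}\Big(\frac{|\lambda|^2}p+\re\ip\lambda y\Big)\ge\Big|y+\frac\lambda p\Big|^2 .
\]
The first bracket tends to zero at $t'$ if $y(t')=0$. The second tends to zero at $t''$ if $\lambda(t'')+\theta y(t'')=0$, which for $\theta=\infty$ means $y(t'')=0$. With $h=t''-t'$, it follows that
\begin{equation}\label{eq:comp}
\begin{aligned}
y(t')=0\quad&\Longrightarrow\quad |y(t'')|^2\le q(h)\re\ip{\lambda(t'')}{y(t'')},\\
\lambda(t'')+\theta y(t'')=0\quad&\Longrightarrow\quad|\lambda(t')|\le p_\theta(h)|y(t')|.
\end{aligned}
\end{equation}

By~\eqref{eq:green}, there is a unique solution on $I_j$, $j<N$, with prescribed values $x_{j-1}=y(t_{j-1})$ and $x_j=y(t_j)$. Its energy $E$, with $\theta=0$, is a positive definite Hermitian form
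\[
E_j(x_{j-1},x_j)=\ip{F_jx_{j-1}}{x_{j-1}}-2\re\ip{B_jx_j}{x_{j-1}}+\ip{G_jx_j}{x_j}.
\]
On $I_N$ we prescribe $x_{N-1}$ and the final condition, and take $\theta=\gamma$. This defines $F_N\succ0$, and we put $B_N=G_N=0$. From~\eqref{eq:green},
\[
\lambda(t_j^-)=G_jx_j-B_j^*x_{j-1},\qquad \lambda(t_j^+)=-F_{j+1}x_j+B_{j+1}x_{j+1}.
\]
From~\eqref{eq:comp}, $G_j\succeq q(h_j)^{-1}I$ and $F_j\preceq p_\infty(h_j)I$ for $j<N$, and $F_N\preceq p_\gamma(h_N)I$. Hence $F_{j+1}\preceq\kappa_jG_j$, where
\[
\kappa_j:=q(h_j)p_\infty(h_{j+1})\quad(j\le N-2),\qquad \kappa_{N-1}:=q(h_{N-1})p_\gamma(h_N).
\]
These are the scalar two-subdomain factors of~\cite{GanderLu} for the pairs $I_j,I_{j+1}$, with an infinite final weight for all pairs but the last.

The eigenvalue problem for $\mu\ne0$ now reads
\begin{equation}\label{eq:eig}
\mu(G_jx_j-B_j^*x_{j-1})+F_{j+1}x_j-B_{j+1}x_{j+1}=0,\qquad 1\le j\le N-1,
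\end{equation}
with $x_0=0$ and, by convention, $x_N=0$. As in the theory of successive overrelaxation~\cite{Young1971}, we write $\mu=\omega^2$ and $x_j=\omega^jw_j$. Dividing~\eqref{eq:eig} by $\omega^j$, testing with $w_j$ and summing gives
\[
\omega^2\sum_j\ip{G_jw_j}{w_j}-2\omega\sum_j\re\ip{B_jw_j}{w_{j-1}}+\sum_j\ip{F_{j+1}w_j}{w_j}=0 .
\]
This quadratic in $\omega$ has real coefficients. Its value at a real number $r$ is $\sum_{j=1}^NE_j(w_{j-1},rw_j)>0$. Its roots are therefore $\omega$ and $\bar\omega$, and their product is
\[
|\mu|=\frac{\sum_j\ip{F_{j+1}w_j}{w_j}}{\sum_j\ip{G_jw_j}{w_j}}\le\frac{\sum_j\kappa_j\ip{G_jw_j}{w_j}}{\sum_j\ip{G_jw_j}{w_j}} .
\]
Moreover $w_{N-1}\ne0$, since otherwise the $z$-solution would vanish on $I_N$, and then everywhere by backward uniqueness. We have proved the following analogue of the Enestr\"om--Kakeya bound for the roots of a polynomial.

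\begin{theorem}\label{thm:upper}
For $A\in\Ad$, any partition and any $\gamma\ge0$, we have $\rho(M_A)\le\max_j\kappa_j$. The inequality is strict if $\kappa_{N-1}<\max_j\kappa_j$.
\end{theorem}

For the scalar $A=d$ we have $F_{j+1}=\kappa_jG_j$. The two matrices of the pencil~\eqref{eq:eig} are triangular, so the product of its $N-1$ eigenvalues has modulus $\kappa_1\cdots\kappa_{N-1}$. Thus
\begin{equation}\label{eq:det}
\rho(M_d)\ge(\kappa_1\cdots\kappa_{N-1})^{1/(N-1)}>0 .
\end{equation}

\section{Time-dependent matrices}\label{sec:3}

Slow convergence is easier to produce when $A$ may vary in time. We show here that $\rho(M_A)\le\rho^*$ also holds for piecewise constant $A(\cdot)$, so that every time-dependent example gives a lower bound for constant matrices.

\paragraph{An averaged trace bound.}
Let $\tilde A$ be an $L$-periodic piecewise constant function whose values are $m\times m$ matrices in $\Ad$. Let $M(s)$ be the iteration matrix for the coefficient $t\mapsto\tilde A(s+t)$. We claim that
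\begin{equation}\label{eq:trace}
\Big|\frac1L\int_0^L\tr M(s)^k\,\dd s\Big|\le m(N-1)(\rho^*)^k,\qquad k\ge1 .
\end{equation}
The proof combines Howland's device of treating time as a space variable~\cite{Howland1974} with the trace argument behind Szeg\H o's limit theorem~\cite{Grenander1958}.

On $L^2(\R/L\mathbb Z;\CC^m)$, let $\mathcal B(t)$ be multiplication by $\tilde A(t+\cdot)$. For a finite interval $J\subset\mathbb Z$, let $\Pi_J$ be the orthogonal projection onto the Fourier modes in $J$. On its range, $K:=\dd/\dd s$ is skew-Hermitian and generates the translations, so that
\[
A_J(t):=\Pi_J\mathcal B(t)\Pi_J=e^{tK}A_J(0)e^{-tK}.
\]
Multiplying $y$ and $\lambda$ by $e^{-tK}$ transforms the algorithm for $A_J(\cdot)$ into the algorithm for the constant matrix $K+A_J(0)\in\Ad$. The iteration matrix $M_J$ for $A_J(\cdot)$ thus satisfies
\[
|\tr M_J^k|\le|J|\,m(N-1)(\rho^*)^k .
\]

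Extend $A_J(t)$ by $dI$ on the other modes, and let the ends of $J$ tend to $-\infty$ and $+\infty$. Then $A_J(t)$ and $A_J(t)^*$ are uniformly bounded and converge strongly to $\mathcal B(t)$ and $\mathcal B(t)^*$. By dominated convergence in the Peano--Baker series, the propagators $\Phi$ of~\eqref{eq:err} across the subdomains converge strongly too. The iteration operator is built by sums and products from their blocks and from the operators $(\Phi_{22}+\theta\Phi_{12})^{-1}$, which are uniformly bounded by~\eqref{eq:stab}. Hence its $k$th power converges strongly to multiplication by $M(s)^k$.

In particular, the contribution of mode $0$ to $\tr M_J^k$ tends to the mean value in~\eqref{eq:trace}. Since $\mathcal B(t)$ commutes with shifts of the Fourier index, mode $\ell$ contributes for $J$ what mode $0$ contributes for $J-\ell$. For fixed $k$ the contributions are uniformly bounded, so $|J|^{-1}\tr M_J^k$ has the same limit. This proves~\eqref{eq:trace}.

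\paragraph{Localizing the average.}
Cancellations in~\eqref{eq:trace} could hide a large eigenvalue, and we must exclude this. Suppose that a piecewise constant $m\times m$ coefficient $A(\cdot)$ with values in $\Ad$ gives an eigenvalue $1/z_0$ with $|z_0|<1/\rho^*$. The iteration matrix depends continuously on the coefficient in $L^1$. We may therefore assume that $A=dI$ near $0$ and $T$, and we extend $A$ by $dI$.

Let $u,v$ be unit vectors, to be chosen later, and let $\varepsilon>0$ be small. For $e,f\in\{0,1\}$, define the $3T$-periodic coefficients
\[
\tilde A_{ef}:=A+e\,uu^*\mathbf 1_{(0,\varepsilon)}+f\,vv^*\mathbf 1_{(T,T+\varepsilon)}\quad\text{on }(0,3T),
\]
with iteration matrices $M_{ef}(s)$. Modulo $3T$, the window $(s,s+T)$ meets both perturbations only if $0<s<\varepsilon$. For all other $s$, the sum $\sum_{e,f}(-1)^{e+f}\tr M_{ef}(s)^k$ vanishes. By~\eqref{eq:trace}, its integral over $(0,\varepsilon)$ is therefore $O((\rho^*)^k)$.

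Put $D(z):=\det(I-zM_A)$ and $D_{ef}(z,s):=\det(I-zM_{ef}(s))$. Choose a small circle $\mathcal C$ around $z_0$ in the disc $|z|<1/\rho^*$, whose closed interior contains neither $0$ nor another zero of $D$. Choose a connected open set $\Omega$ containing $0$ and $\mathcal C$, whose closure lies in the same disc and avoids the zeros of $D$. As $\varepsilon\to0$, we have $D_{ef}\to D$ uniformly for $z\in\Omega$ and $0<s<\varepsilon$. For small $\varepsilon$, the function
\[
g_\varepsilon(z):=\int_0^\varepsilon\log\frac{D_{11}D_{00}}{D_{10}D_{01}}(z,s)\,\dd s,
\]
with the principal logarithm, is thus holomorphic on $\Omega$. Near $0$ we have $\log\det(I-zM)=-\sum_{k\ge1}z^k\tr M^k/k$, so the Taylor coefficients of $g_\varepsilon$ are $O((\rho^*)^k)$. Hence $g_\varepsilon$ extends holomorphically to the whole disc, and
\begin{equation}\label{eq:contour}
\oint_{\mathcal C}g_\varepsilon(z)\varphi(z)\,\dd z=0\quad\text{for every polynomial }\varphi .
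\end{equation}

\paragraph{Finding a pole.}
We now compute the leading term of $g_\varepsilon$. In the window $(s,s+T)$, the initial and final conditions are equivalent to
\[
y(\varepsilon)=(qI-ea\,uu^*)\lambda(\varepsilon),\qquad \lambda(T)=-(pI-fb\,vv^*)y(T).
\]
Here $q=q(\varepsilon-s)$ and $p=p_\gamma(s)$, and $a$ and $b$ are the amounts by which they decrease when $d$ is replaced by $d+1$. By~\eqref{eq:ric}, $a,b>0$. As $\varepsilon\to0$, we have $a,b,q\to0$ and $p\to\gamma$, uniformly in $s$.

Let $\Psi$ be the invertible matrix carrying $(y,\lambda)(\varepsilon)$ to $(y,\lambda)(T)$, where $\lambda$ is divided by $z$ at each interface $s+t_j$. Up to a nonzero factor independent of $z$,
\begin{equation}\label{eq:shoot}
D_{ef}=z^{m(N-1)}\Delta(ea,fb),
\end{equation}
where
\[
\Delta(a,b):=\det\left[\begin{pmatrix}pI-b\,vv^*&I\end{pmatrix}\Psi\begin{pmatrix}qI-a\,uu^*\\ I\end{pmatrix}\right].
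\]
To see this, take as unknowns the values of $(y,\lambda)$ at the left ends of the subdomains. The conditions for a $z$-solution and the final condition form a square system. For $z=0$ its matrix is the one inverted in a sweep, so its determinant is a constant multiple of $D_{ef}$ by Sylvester's determinant identity. Eliminating instead the unknowns of the last $N-1$ subdomains through the transmission conditions, each of which contributes a factor $z^m$, gives the right-hand side of~\eqref{eq:shoot}.

As $\varepsilon\to0$, $\Psi$ tends to the corresponding matrix $\Psi^0(z)$ for $A$ on $(0,T)$. In terms of its blocks, put
\[
Z:=\gamma\Psi^0_{12}+\Psi^0_{22},\qquad Y:=\gamma\Psi^0_{11}+\Psi^0_{21},\qquad S:=\Psi^0_{11}-\Psi^0_{12}Z^{-1}Y .
\]
For $\Psi=\Psi^0$, $q=0$ and $p=\gamma$, we have
\[
\Delta(a,b)=\det\big(Z-aYuu^*-b\,vv^*\Psi^0_{12}+ab\,vv^*\Psi^0_{11}uu^*\big),
\]
and Jacobi's formula yields
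\[
\partial_a\partial_b\log\Delta(0,0)=(u^*Z^{-1}v)(v^*Su)=:\Gamma(z).
\]
By~\eqref{eq:shoot}, the integrand of $g_\varepsilon$ on $\mathcal C$ equals a term independent of $z$ plus the integral of $\partial_a\partial_b\log\Delta$ over $(0,a)\times(0,b)$. This integral is $ab(\Gamma(z)+o(1))$, uniformly in $z$ and $s$. Dividing~\eqref{eq:contour} by $\int_0^\varepsilon ab\,\dd s>0$ and letting $\varepsilon\to0$, we get $\oint_{\mathcal C}\Gamma\varphi\,\dd z=0$ for all polynomials $\varphi$. So $\Gamma$ has no pole at $z_0$.

On the other hand, $\det Z(z_0)=0$ because $1/z_0$ is an eigenvalue, and $\det S=\det\Psi^0/\det Z$ with $\det\Psi^0(z_0)\neq0$. Both $Z^{-1}$ and $S$ therefore have a pole at $z_0$. Let $Z_-$ and $S_-$ be their leading Laurent coefficients, which do not depend on $u,v$. Each of the conditions $u^*Z_-v\ne0$ and $v^*S_-u\ne0$ holds on a dense open set of pairs $(u,v)$. If we choose a pair satisfying both, then $\Gamma$ has a pole at $z_0$. This contradiction proves $\rho(M_A)\le\rho^*$.

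\paragraph{Impulses.}
We shall use this bound in a limiting form. An \emph{impulse} at time $\tau$ is a condition
\begin{equation}\label{eq:imp}
y(\tau^+)=Ry(\tau^-),\qquad\lambda(\tau^-)=R^*\lambda(\tau^+),\qquad \|R\|_2\le1 .
\end{equation}
An \emph{impulsive system} is~\eqref{eq:err} with $A=dI$ and finitely many impulses. Each impulse belongs to one subdomain and may lie at one of its ends, and several may follow each other at the same time. Across an impulse, $\ip y\lambda$ is unchanged, $|y|$ does not increase and $|\lambda|$ does not decrease. Hence~\eqref{eq:stab} still holds, and sweeps, iteration matrices and $z$-solutions are defined as before.

By unique solvability, the iteration matrix depends continuously on the matrices $R$, so it suffices to bound its spectral radius when they are invertible. The polar decomposition then gives $R=e^{-K}e^{-P}$ with $K^*=-K$ and $P\succeq0$. Replace the impulse by the coefficients $dI+P/\varepsilon$ and $dI+K/\varepsilon$ on two consecutive intervals of length $\varepsilon$ inside its subdomain. As $\varepsilon\to0$, the propagators across the subdomains converge to those of the impulsive system, and so does the iteration matrix. This completes the proof of the next result.

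\begin{theorem}\label{thm:time}
For every piecewise constant coefficient with values in $\Ad$, and for every impulsive system, the iteration matrix has spectral radius at most $\rho^*$.
\end{theorem}

\section{Worst-case convergence factor}\label{sec:4}

We can now describe $\rho^*$ through the scalar Riccati equation
\begin{equation}\label{eq:w}
\dot w=\nu^{-1}-2dw-w^2,\qquad w\in\CC .
\end{equation}
An \emph{enclosure} for $z\ne0$ is a family of compact convex sets $W_j(t)\subset\CC$, for $1\le j\le N$ and $t\in[t_{j-1},t_j]$, which contain $0$ and satisfy:
\begin{itemize}
\item[(a)] a solution of~\eqref{eq:w} with $w(s)\in W_j(s)$ exists and lies in $W_j(t)$ for $s\le t\le t_j$;
\item[(b)] $zW_j(t_j)\subset W_{j+1}(t_j)$ for $j<N$;
\item[(c)] $1+\gamma w\ne0$ for all $w\in W_N(T)$.
\end{itemize}
The link with the algorithm is the Gram matrix
\[
X:=\begin{pmatrix}|y|^2&\ip y\lambda\\ \ip\lambda y&|\lambda|^2\end{pmatrix}.
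\]
Along a $z$-solution of an impulsive system, $X$ starts from $\diag(0,|\lambda(0)|^2)$. Between impulses and across interfaces it changes by $X\mapsto\Phi X\Phi^*$, where $\Phi$ is the $2\times2$ propagator for $A=d$, or $\diag(1,1/z)$. An impulse adds $\diag(-\beta_1,\beta_2)$ with $\beta_1,\beta_2\ge0$.

\paragraph{An enclosure excludes the eigenvalue $1/z$.}
Let $\mathcal K(W)$ be the convex cone generated by the matrices
\[
X_w:=\begin{pmatrix}|w|^2&w\\ \bar w&1\end{pmatrix},\qquad w\in W .
\]
We claim that $X(t)\in\mathcal K(W_j(t))$. This holds at $t=0$. The ratio $y/\lambda$ of a scalar solution solves~\eqref{eq:w}, so the claim is preserved between impulses by (a), and at interfaces by (b).

At an impulse, $X':=X+\beta_2X_0$ lies in the cone. Either $X'=0$ and $\beta_1=0$, or $w:=X'_{12}/X'_{22}$ lies in $W_j(t)$ by convexity. In the latter case, $X'-\diag(\beta_1,0)$ is positive semi-definite, so it lies on the segment between $X'$ and $X'_{22}X_w$. This proves the claim, and hence
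\begin{equation}\label{eq:range}
\ip y\lambda\in|\lambda|^2\,W_j(t),\qquad |y|\le|\lambda|\max_{w\in W_j(t)}|w| .
\end{equation}
Only (a) and (b) up to time $t$ were used here.

By the Lie product formula, a $z$-solution for a constant $A\in\Ad$ is a limit of $z$-solutions of impulsive systems, with impulses $R=e^{-\varepsilon(A-dI)}$ at time steps $\varepsilon\to0$. It therefore satisfies~\eqref{eq:range} too. If it also satisfies the final condition, then $|\lambda|^2+\gamma\ip y\lambda=0$ at $T$. By (c) and~\eqref{eq:range}, $\lambda(T)=y(T)=0$, and the solution vanishes. So $1/z$ is not an eigenvalue of $M_A$.

\paragraph{An enclosure exists if $0<|z|<1/\rho^*$.}
Consider all impulsive systems in $\CC^2$. Their iteration matrices $M$ have a fixed size, are uniformly bounded by~\eqref{eq:stab}, and satisfy $\rho(M)\le\rho^*$ by Theorem~\ref{thm:time}. Cramer's rule gives $\|(I-zM)^{-1}\|\le C$, where $C$ depends on $z$ only through $|z|$. We deduce that their $z$-solutions, followed up to any time $\tau$ or up to $T$, satisfy
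\begin{equation}\label{eq:apriori}
|y(\tau)|\le C|\lambda(\tau)|,\qquad |\lambda(T)|\le C|\lambda(T)+\gamma y(T)| .
\end{equation}

For the first inequality, let the solution end at $\tau$ in the $j$th subdomain. Add the impulse $R=0$ at $\tau$ and continue by zero. On $(t_{j-1},\tau)$, subtract the solution with initial state zero and final adjoint state $\lambda(\tau)$, which is $O(|\lambda(\tau)|)$ by~\eqref{eq:stab}. What remains is a sweep whose data satisfy $(I-zM)\xi=O(|\lambda(\tau)|)$, so it is also $O(|\lambda(\tau)|)$. For the second inequality, subtract instead the solution on $I_N$ with initial state zero and the same value of $\lambda(T)+\gamma y(T)$.

Let $W_j(t)$ be the closure of the set of numbers $\ip y\lambda/|\lambda|^2$ that these $z$-solutions attain, with $\lambda\ne0$, at time $t$ in the $j$th subdomain. By~\eqref{eq:apriori}, it lies in the disc $|w|\le C$. It contains $0$, since after an impulse $R=0$ the zero solution can continue with any $\lambda$.

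Taking for $R$ the orthogonal projection onto $\lambda$ shows that each attained value $w$ is also attained with $y=w\lambda$. If we continue from there without impulses, then $\lambda$ cannot vanish by~\eqref{eq:apriori}, and $w$ solves~\eqref{eq:w} with $|w|\le C$. At an interface $w$ is multiplied by $z$, and at $T$ we have $|1+\gamma w|\ge1/C$. These properties pass to the closures and give (a)--(c).

It remains to prove convexity. The sum of the Gram matrices of two $z$-solutions is positive semi-definite and evolves by the rules listed above. By scaling, it suffices to show that this sum again comes from an impulsive system in $\CC^2$. We thus need an impulse that leads from a given pair $(y,\lambda)$ with Gram matrix $X$ to a pair with a prescribed Gram matrix $X+\diag(-\beta_1,\beta_2)\succeq0$. This is a simple case of Parrott's theorem~\cite{Parrott1978}, which we prove directly.

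Choose $y',\lambda'\in\CC^2$ with Gram matrix $X+\diag(0,\beta_2)$. Let $R_1$ fix $y'$ and multiply its orthogonal complement by a number in $[0,1]$. Since $X\succeq0$, this number can be chosen so that $(y',R_1\lambda')$ has Gram matrix $X$. There is then a unitary $U$ with $Uy=y'$ and $U\lambda=R_1\lambda'$, and the impulse $R_1U$ leads from $(y,\lambda)$ to $(y',\lambda')$. A second impulse, which fixes $\lambda'$ and shrinks its orthogonal complement, lowers $|y'|^2$ by $\beta_1$. The sets $W_j(t)$ are therefore an enclosure.

\paragraph{A uniform error bound.}
This enclosure also controls the powers of $M_A$ for constant $A\in\Ad$. By~\eqref{eq:range}, the $z$-solutions satisfy $y=Q(t)\lambda$ for a matrix $Q$ with $\|Q(t)\|\le C$ and $\|(I+\gamma Q(T))^{-1}\|\le C$. This matrix solves $\dot Q=\nu^{-1}I-AQ-QA^*-Q^2$ with $Q(0)=0$ and $Q(t_j^+)=zQ(t_j^-)$.

For a sweep with data $\xi$, put $\eta:=(I-zM_A)\xi$ and $v:=y-Q\lambda$. Then
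\[
v(0)=0,\qquad\dot v=-(A+Q)v,\qquad v(t_j^+)=v(t_j^-)+Q(t_j^-)\eta_j,
\]
so $|v|\le C|\eta|$. Next,
\[
(I+\gamma Q(T))\lambda(T)=-\gamma v(T),\qquad\dot\lambda=(A^*+Q)\lambda+v,\qquad\lambda(t_j^-)=z\lambda(t_j^+)+\eta_j,
\]
and backward integration gives $|\xi|\le C|\eta|$. Thus $\|(I-zM_A)^{-1}\|\le C$ on each circle $|z|=1/r$ with $r>\rho^*$. Cauchy's estimate on this circle gives the last assertion of the following theorem.

\begin{theorem}\label{thm:exact}
For any $d,\gamma\ge0$, $\nu>0$ and any partition,
\[
\rho^*=\sup\{1/|z|: z\ne0\text{ has no enclosure}\}.
\]
For every $r>\rho^*$, there is a constant $C$, depending only on $r,d,\gamma,\nu$ and the partition, such that $\|M_A^k\|_2\le Cr^k$ for all $k$ and all $A\in\Ad$.
\end{theorem}

\section{Convergence conditions}\label{sec:5}

Explicit lower bounds follow from Theorem~\ref{thm:time}. In the scalar case, place an impulse $R=0$ at the beginning of $I_i$. An eigenfunction of the problem posed on $(t_{i-1},T)$, extended by zero, is then an eigenfunction of the impulsive system. By~\eqref{eq:det},
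\begin{equation}\label{eq:lower}
\rho^*\ge(\kappa_i\cdots\kappa_{N-1})^{1/(N-i)},\qquad 1\le i\le N-1 .
\end{equation}
For $N=3$, this gives the lower bounds $\kappa_2$ and $\sqrt{\kappa_1\kappa_2}$. An impulse $R=0$ at the end of $I_2$ gives in the same way $\rho^*\ge q(h_1)p_0(h_2)$. We now show that the largest of these three numbers is also an upper bound.

We need an estimate on the middle subdomain. Put
\[
\kappa(h):=q(h)p_\infty(h)=\frac{\sigma\coth(\sigma h)-d}{\sigma\coth(\sigma h)+d}\ \ge\ \frac1{\nu(\sigma+d)^2}.
\]
With $\kappa=\kappa(h_2)$, every solution of~\eqref{eq:err} on $I_2$ satisfies
\begin{equation}\label{eq:scat}
\nu|y(t_2)|^2-\kappa|\lambda(t_2)|^2\le\kappa\nu|y(t_1)|^2-|\lambda(t_1)|^2 .
\end{equation}
Indeed, for $A=d$ we have
\[
y(t_2)=\zeta y(t_1)+q(h_2)\lambda(t_2),\qquad \lambda(t_1)=\zeta\lambda(t_2)-\nu q(h_2)y(t_1),
\]
where $\zeta=\sigma/(\sigma\cosh(\sigma h_2)+d\sinh(\sigma h_2))$. Since $\zeta^2+\nu q(h_2)^2=\kappa$, equality holds in this case. The two sides of~\eqref{eq:scat} are therefore the end values of a real indefinite form
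\[
\phi_1(t)|y|^2+2\phi_2(t)\re\ip y\lambda+\phi_3(t)|\lambda|^2
\]
that is conserved when $A=dI$. For general $A$, its derivative is
\[
-2\phi_1\re\ip{(A-dI)y}y+2\phi_3\re\ip{(A-dI)\lambda}\lambda,
\]
so it suffices to show that $\phi_1>0>\phi_3$. The two null directions $y/\lambda=w_\pm$ of the scalar form solve~\eqref{eq:w} and start from $\pm(\kappa\nu)^{-1/2}$. Neither starts below the equilibrium $-\sigma-d$, so both remain finite, and $\phi_1$ cannot vanish. Real solutions of~\eqref{eq:w} cross zero only upward, and one null direction is negative at $t_2$. Hence $w_-<0<w_+$ throughout and $\phi_3=\phi_1w_-w_+<0$, which proves~\eqref{eq:scat}.

Now take an eigenfunction for $\mu\ne0$ with $N=3$. Put $x:=y(t_1)$ and $\ell:=\lambda(t_2^-)$, so that $\lambda(t_1^+)=\mu G_1x$ and $y(t_2)=-\mu F_3^{-1}\ell$. Put also $u_1:=\ip{G_1x}x$ and $u_2:=\ip{F_3^{-1}\ell}\ell>0$. With $q=q(h_1)$ and $p=p_\gamma(h_3)$, the bounds on $G_1$ and $F_3$ give
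\[
|x|^2\le qu_1,\qquad|G_1x|^2\ge u_1/q,\qquad|\ell|^2\le pu_2,\qquad|F_3^{-1}\ell|^2\ge u_2/p .
\]
By~\eqref{eq:green}, the energy on $I_2$ is $E_2=-\mu u_1-\bar\mu u_2$.

If $\mu$ is not real, this forces $u_1=u_2$. Then~\eqref{eq:scat} yields $|\mu|^2(\nu/p+1/q)\le\kappa(\nu q+p)$, that is, $|\mu|^2\le\kappa qp=\kappa_1\kappa_2$.

If $\mu$ is real, split the solution on $I_2$ into the two solutions with data $(y(t_1),\lambda(t_2))=(x,0)$ and $(0,\ell)$. By~\eqref{eq:green} they are orthogonal in energy, and~\eqref{eq:comp} gives
\[
|\mu|(u_1+u_2)=E_2\le p_0(h_2)|x|^2+q(h_2)|\ell|^2\le q(h_1)p_0(h_2)u_1+\kappa_2u_2 .
\]
Together with Theorem~\ref{thm:upper}, \eqref{eq:lower} and $p_\gamma<p_\infty$, this gives the following formulas.

\begin{theorem}\label{thm:formulas}
Let $d,\gamma\ge0$ and $\nu>0$.
\begin{itemize}
\item[(i)] If $\kappa_{N-1}=\max_j\kappa_j$, in particular if $N=2$, then $\rho^*=\kappa_{N-1}$.
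\item[(ii)] If $N=3$, then $\rho^*=\max\{q(h_1)p_0(h_2),\ \kappa_2,\ \sqrt{\kappa_1\kappa_2}\}$.
\item[(iii)] If all subdomains have length $h$, then
\[
\Big(\frac{p_\gamma(h)}{p_\infty(h)}\Big)^{1/(N-1)}\kappa(h)\le\rho^*\le\kappa(h).
\]
\end{itemize}
\end{theorem}

\begin{remark}
By Remark~\ref{rem:par}, the upper bound in (iii) corresponds to the one found by Lu and Vanzan~\cite[eq.~(25)]{LuVanzan} for scalar modes and $\gamma=0$. It is less than one if $d>0$. We see that it remains valid for every final weight and every $A\in\Ad$, and that it is sharp as $N\to\infty$ or $\gamma\to\infty$.
\end{remark}

A further sufficient condition involves only the last interface. Solutions of~\eqref{eq:w} satisfy
\[
\frac{\dd}{\dd t}|w|\le\big|\nu^{-1}-|w|^2\big|-2d|w|,
\]
and $q(t)$ satisfies this with equality. For $0<|z|\le1$, the discs $|w|\le q(t)$ therefore have properties (a) and (b). By~\eqref{eq:range} and~\eqref{eq:comp}, an eigenfunction with $|\mu|\ge1$ would satisfy
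\[
|x_{N-1}|\le q(t_{N-1})|\lambda(t_{N-1}^-)|\le q(t_{N-1})p_\gamma(h_N)|x_{N-1}|,
\]
where $x_{N-1}\ne0$. Hence, for all $A\in\Ad$,
\begin{equation}\label{eq:last}
q(t_{N-1})p_\gamma(h_N)<1\quad\Longrightarrow\quad\rho(M_A)<1 .
\end{equation}

We finally take $d=0$, so that $q(h)=\nu^{-1/2}\tanh(h/\sqrt\nu)$. If $\gamma\le\sqrt\nu$, then $p_\gamma\le\sqrt\nu$, and~\eqref{eq:last} applies to every partition. If $\gamma>\sqrt\nu$, then $p_\gamma(h)=\sqrt\nu\coth((h+c)/\sqrt\nu)$ with $c$ from~\eqref{eq:c}. The hypothesis of~\eqref{eq:last} becomes $t_{N-1}<h_N+c$, which holds on every partition if $c\ge T$. Moreover,
\[
\kappa_j=\frac{\tanh(h_j/\sqrt\nu)}{\tanh(h_{j+1}/\sqrt\nu)}\quad(j\le N-2),\qquad
\kappa_i\cdots\kappa_{N-1}=\frac{\tanh(h_i/\sqrt\nu)}{\tanh((h_N+c)/\sqrt\nu)} .
\]
If $c<T$, then two subdomains with $t_1\ge(T+c)/2$ give $\rho(M_0)=\kappa_1\ge1$ for $A=0$. Inserting the displayed values into Theorem~\ref{thm:upper}, Theorem~\ref{thm:formulas}(ii) and~\eqref{eq:lower}, we arrive at our improvement of~\cite[Theorem 1]{GanderLu}.

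\begin{theorem}\label{thm:main}
Let $\nu>0$, $\gamma\ge0$, and let $c$ be given by~\eqref{eq:c}. Each of the following conditions implies that algorithm~\eqref{eq:SD1} converges, from any initial guess, for every real matrix $A$ with $A+A^T\succeq0$:
\begin{itemize}
\item[(i)] $h_1\le\dots\le h_{N-1}<h_N+c$;
\item[(ii)] $h_1+\dots+h_{N-1}<h_N+c$;
\item[(iii)] $N=3$ and $\max(h_1,h_2)<h_3+c$.
\end{itemize}
Conversely, if $h_j>h_N+c$ for some $j$, then $\rho(M_A)>1$ for some such matrix. For $N=2$, the algorithm converges for all such matrices if and only if $t_1<(T+c)/2$. It converges for all such matrices and all partitions of $(0,T)$ if and only if
\[
\gamma\le\sqrt\nu\,\coth(T/\sqrt\nu).
\]
\end{theorem}

\section{An example and comments}\label{sec:6}

With two subdomains, the scalar $A=d$ is the worst case, so nothing is lost by assuming symmetry. This changes with three subdomains. Take $(h_1,h_2,h_3)=(T/4,T/2,T/4)$. For an eigenvalue $d\ge0$ of a symmetric matrix, the characteristic polynomial of~\eqref{eq:eig} is
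\[
\chi(\mu)=(\mu G_1+F_2)(\mu G_2+F_3)-\mu B_2^2 .
\]
With $s_j:=\sigma\coth(\sigma h_j)$, we have $G_j=\nu(s_j+d)$, $F_2=\nu(s_2-d)$ and $0<F_3<\nu(s_1-d)$. Since $h_2=2h_1$, we also have $B_2=\nu\sigma/\sinh(\sigma h_2)=\nu(s_1-s_2)$. The product of the roots lies in $(0,1)$, positivity of the energy gives $\chi(1)>0$, and
\[
\chi(-1)>(2\nu d+B_2)(2\nu d-B_2)+B_2^2\ge0 .
\]
Both roots thus lie in the open unit disc. On this partition, the algorithm converges for every symmetric positive semi-definite matrix and every $\gamma$.

By Theorem~\ref{thm:main}, it nevertheless diverges for some matrix with $A+A^T\succeq0$ as soon as $c<T/4$. For the values $\nu=0.1$, $\gamma=10$, $T=1$ used in~\cite{GanderLu}, we have $c\approx0.010$, and Theorem~\ref{thm:formulas} with $d=0$ gives $\rho^*\approx1.36$. Moving the long subdomain to the end restores convergence for all these matrices. When the final target has a large weight, ordering the subdomains by nondecreasing length is therefore a safe choice.

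Some questions remain. Our proof that a divergent constant matrix exists is indirect: it does not bound the size of this matrix or identify it with a standard spatial discretization. For $N\ge4$, Theorem~\ref{thm:exact} determines $\rho^*$, but we have no closed formula covering all partitions. Finally, our analysis is continuous in time, and it would be useful to know which time discretizations preserve the conditions of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{CocquetLu}
P.-H. Cocquet and L.-D. Lu.
\newblock From PDEs constrained optimization to controllability problems via time domain decomposition.
\newblock arXiv:2605.22312, 2026.

\bibitem{Gander2008}
M.~J. Gander.
\newblock Schwarz methods over the course of time.
\newblock {\em Electron. Trans. Numer. Anal.}, 31:228--255, 2008.

\bibitem{Gander2016}
M.~J. Gander and F.~Kwok.
\newblock Schwarz methods for the time-parallel solution of parabolic control problems.
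\newblock In {\em Domain Decomposition Methods in Science and Engineering XXII}, pages 207--216. Springer, 2016.

\bibitem{GanderLu}
M.~J. Gander and L.-D. Lu.
\newblock Non-overlapping Schwarz methods in time for parabolic optimal control problems.
\newblock arXiv:2408.12512, 2024.

\bibitem{Grenander1958}
U.~Grenander and G.~Szeg\H o.
\newblock {\em Toeplitz Forms and Their Applications}.
\newblock University of California Press, 1958.

\bibitem{Heinkenschloss2005}
M.~Heinkenschloss.
\newblock A time-domain decomposition iterative method for the solution of distributed linear quadratic optimal control problems.
\newblock {\em J. Comput. Appl. Math.}, 173:169--198, 2005.

\bibitem{Howland1974}
J.~S. Howland.
\newblock Stationary scattering theory for time-dependent Hamiltonians.
\newblock {\em Math. Ann.}, 207:315--335, 1974.

\bibitem{Kwok2017}
F.~Kwok.
\newblock On the time-domain decomposition of parabolic optimal control problems.
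\newblock In {\em Domain Decomposition Methods in Science and Engineering XXIII}, pages 55--67. Springer, 2017.

\bibitem{Lions1990}
P.-L. Lions.
\newblock On the Schwarz alternating method III: a variant for nonoverlapping subdomains.
\newblock In {\em Third International Symposium on Domain Decomposition Methods for Partial Differential Equations}, pages 202--223. SIAM, 1990.

\bibitem{LiuWang}
J.~Liu and Z.~Wang.
\newblock Efficient time domain decomposition algorithms for parabolic PDE-constrained optimization problems.
\newblock arXiv:1612.09210, 2016.

\bibitem{LuVanzan}
L.-D. Lu and T.~Vanzan.
\newblock Weak scalability of time parallel Schwarz methods for parabolic optimal control problems.
\newblock arXiv:2603.07768, 2026.

\bibitem{Parrott1978}
S.~Parrott.
\newblock On a quotient norm and the Sz.-Nagy--Foia\c s lifting theorem.
\newblock {\em J. Funct. Anal.}, 30:311--328, 1978.

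\bibitem{Schwarz1870}
H.~A. Schwarz.
\newblock \"Uber einen Grenz\"ubergang durch alternierendes Verfahren.
\newblock {\em Vierteljahrsschrift der Naturforschenden Gesellschaft in Z\"urich}, 15:272--286, 1870.

\bibitem{Young1971}
D.~M. Young.
\newblock {\em Iterative Solution of Large Linear Systems}.
\newblock Academic Press, 1971.

\end{thebibliography}

\end{document}
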